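# The Price of Linear Clients in Private Federated Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in FedCCA (Luo et al., 2026) does one thing: it multiplies its data by a matrix chosen by the server and adds Gaussian noise. We ask what the best possible server could learn from such clients, with any number of adaptive rounds and a fixed privacy budget. We first prove a logarithmic Sobolev inequality for the transcript. For every data distribution with finite variance, it determines the optimal exponent for testing against a Gaussian, up to a factor that tends to one at high privacy. At per-record signal-to-noise budget $s$, detecting a departure that first appears in the $k$-th moments takes $\Theta(s^{-(k-1)})$ records. We then find the exact local asymptotic minimax error for every smooth function of the empirical covariance, including canonical correlations and directions. One two-round protocol attains it for all such functions at once, while a single round can be more than eight times worse. Finally, recovering a canonical direction of strength $\sigma$ in dimension $d$ takes $\Theta(d^2/(\rho\sigma^2))$ records at concentrated privacy level $\rho$.

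## 1 INTRODUCTION

Canonical Correlation Analysis (CCA) looks for the most correlated linear features of two views $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$. Stack the views into $Z=[z_1,\dots,z_n]\in\mathbb R^{d\times n}$, where $d=d_x+d_y$, and let $S=ZZ^\top/n$. The leading canonical correlation is

$$\sigma=\max\big\{\phi^\top S_{xy}\psi:\ \phi^\top(S_{xx}+r_xI)\phi=\psi^\top(S_{yy}+r_yI)\psi=1\big\}. \tag{1}$$

FedCCA (Luo et al., 2026) solves this problem when the records are divided among $M$ clients. Client $i$ offers four operations, $X_iW$, $X_i^\top W$, $Y_iW$ and $Y_i^\top W$. The multiplier $W$ is public, and the private version adds Gaussian noise to each answer. The server chains these calls to evaluate a truncated Neumann series, and Luo et al. study how the series order trades accuracy against privacy.

Every message in this design is linear in the data, whereas (1) depends on products of data entries. The server obtains products by returning a noisy answer as the next multiplier. Many other strategies are available to it, which raises a question about the clients themselves:

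> *How accurately can any server learn nonlinear statistics from clients that only answer noisy linear queries?*

A bound on what leaks about each record does not settle this question. A server can learn the mean with error $O(1/n)$ while learning little about any record. It can do the same for weighted means whose weights depend on earlier answers, and it can repeat this as often as its budget permits. We show that one such reweighting captures essentially all of the possible gain.

Our results are as follows, with $s$ denoting the signal-to-noise budget per record.

- **A limit for every distribution.** The information in a transcript is controlled by a relative Fisher information of one noisy record. The bound is nonasymptotic, and two rounds attain the corresponding testing exponent within a factor $1+O(s)$ (Theorem 1).

- **The exact error of CCA.** We give the local asymptotic minimax risk, with its constant, for all smooth functions of $S$ (Theorem 2). For whitened views and small $s$, a canonical correlation has optimal mean squared error about $(1-\sigma^2)/(2sn)$.

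- **The value of interaction.** For isotropic data and $s\le2$, a second round improves the risk by a factor of at least eight, and later rounds give no first-order gain (Theorem 3). No number of rounds avoids a sample size quadratic in the dimension (Corollary 3).

## 2 RELATED WORK

**Private CCA and sketching.** Clients that can compute quadratic statistics may perturb the covariance directly, with squared error of order $n^{-2}$ for bounded records (Dwork et al., 2014; Imtiaz and Sarwate, 2019). Secret random multipliers provide privacy of their own (Blocki et al., 2012). Both approaches lie outside our model. Burkhardt et al. (2024) study one-round mechanisms built on a public linear map, and allow clients to encode their data nonlinearly first. Adaptive noisy linear measurements are also studied in sparse recovery (Arias-Castro et al., 2013), where the target is the signal itself.

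**Correlation across two parties.** The closest lower bounds concern parties holding one view each. McGregor et al. (2010) show that private inner products require error nearly $\sqrt n$. Chakraborty et al. (2025) find minimax rates for scalar correlation. Zare Moayedi et al. (2026) treat covariance matrices without interaction, and Auddy et al. (2026) treat regression with two messages per fresh block of records. Those parties may compute nonlinear functions of their own views. Our queries are linear, but may mix the views and revisit records without limit, so neither model contains the other. Multiplying clean data by previously privatized data, as our second round does, appears in this literature and in FedCCA itself. Butucea et al. (2023) use a related idea in local privacy.

**Proof techniques.** The posterior under adaptive Gaussian measurements is a discrete form of stochastic localization (Eldan, 2013). Our martingale argument follows the idea of Lehec's (2013) proof of the Gaussian logarithmic Sobolev inequality. Our passage to minimax risk uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

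**Our contribution.** To our knowledge, these are the first matching upper and lower bounds for nonlinear statistics under fully adaptive private linear sketching. The main new steps are two reductions from $n$ coupled records to one record, in Appendices B and C. The second loses no constant.

## 3 PRELIMINARIES

**Linear protocols.** Write $\mathbf z\in\mathbb R^{nd}$ for the concatenated records. A *linear protocol* makes an arbitrary finite number $N$ of queries and receives

$$o_t=\langle a_t,\mathbf z\rangle+g_t,\qquad t=1,\dots,N,$$

where the $g_t$ are independent standard Gaussians. Each $a_t$ is a measurable function of a public random seed and the earlier answers. Other noise levels are absorbed into $a_t$. Let $\Pi_t$ consist of the seed and the first $t$ answers, and put

$$Q_t=\sum_{\tau\le t}a_\tau a_\tau^\top,\qquad b_t=\sum_{\tau\le t}a_\tau o_\tau,\qquad \xi_t=\sum_{\tau\le t}a_\tau g_\tau=b_t-Q_t\mathbf z .$$

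We omit the time index when $t=N$. As a function of the data, the likelihood of $\Pi_t$ is proportional to

$$\exp\big(\langle b_t,\mathbf z\rangle-\tfrac12\mathbf z^\top Q_t\mathbf z\big). \tag{2}$$

**Privacy.** Datasets are adjacent if they differ in one record, by Euclidean distance at most $\Delta$. A protocol is $\rho$-zCDP if adjacent datasets give transcript laws with Rényi divergence at most $q\rho$ at every order $q>1$ (Bun and Steinke, 2016).

Let $Q_{jj}$ be the $d\times d$ diagonal block of $Q$ for record $j$. The protocol has *budget $s$* if $Q_{jj}\preceq sI$ for all $j$ along every transcript. This is per-record accounting in the sense of Feldman and Zrnic (2021).

**Lemma 1.** *Let $\rho=s\Delta^2/2$. A linear protocol with budget $s$ is $\rho$-zCDP. Conversely, a $\rho$-zCDP linear protocol satisfies $\mathbb E[Q_{jj}\mid Z]\preceq sI$ for all $Z$ and $j$.*

Once its normalization constant is public, private FedCCA is a linear protocol for every series order and iteration count. Summing squared sensitivities divided by noise variances, as its Rényi accountant does, bounds $\Delta^2\|Q_{jj}\|$. Our lower bounds allow arbitrary linear queries, including securely aggregated ones. Our upper bounds use only the four FedCCA operations, with $M$ fixed and each client adding its own noise.

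## 4 METHOD

Fix $\Sigma\succ0$ and write

$$\Lambda=(\Sigma^{-1}+sI)^{-1},\qquad \tilde z=z+g/\sqrt s,\qquad g\sim\mathcal N(0,I_d).$$

If $z\sim\mathcal N(0,\Sigma)$, its posterior given $\tilde z$ is $\mathcal N(s\Lambda\tilde z,\Lambda)$.

### 4.1 The information in a transcript

For a law $P$ on $\mathbb R^d$ with finite second moments, define

$$\beta(\tilde z)=\mathbb E_P[z\mid\tilde z]-s\Lambda\tilde z,\qquad F_s(P)=\tfrac12\,\mathbb E_P\big[\beta(\tilde z)^\top\Lambda^{-1}\beta(\tilde z)\big].$$

Differentiating the Gaussian kernel shows that $s\beta$ is the gradient of the log-ratio of the densities of $\tilde z$ under $P$ and under $\mathcal N(0,\Sigma)$. Thus $F_s(P)$ is a weighted relative Fisher information. Let $\Pi^P$ and $\Pi^\Sigma$ denote the transcript laws for $n$ independent records from these two distributions.

**Theorem 1.** *Let $P$ have finite second moments.*

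*(a) Every linear protocol with budget $s$ satisfies*

$$\mathrm{KL}(\Pi^P\,\|\,\Pi^\Sigma)\le(1+s\|\Sigma\|)\,n\,F_s(P). \tag{3}$$

*(b) For every $0<F'<F_s(P)$, there are two-round tests with budget $s$ whose rejection probability is at most $e^{-nF'}$ under $\mathcal N(0,\Sigma)$ and tends to one under $P$.*

By data processing, the best error exponent among tests with power tending to one therefore lies between $F_s(P)$ and $(1+s\|\Sigma\|)F_s(P)$. When $\Delta^2$ is comparable to $\operatorname{tr}\Sigma$, the quantity $s\|\Sigma\|$ is of order $\rho$ divided by the effective rank of $\Sigma$. The two bounds then nearly coincide if either the privacy is strong or the effective rank is large.

**Corollary 1 (Higher moments).** *Let $\Sigma=I$ and $k\ge2$. Suppose $P$ has compact support and shares the moments of $\mathcal N(0,I)$ through order $k-1$, while the $k$-th moment tensors differ by $D_k\ne0$. As $s\to0$,*

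$$F_s(P)=(1+o(1))\,\frac{\|D_k\|_F^2}{2\,(k-1)!}\,s^{k-1}.$$

*Distinguishing the two laws with budget $s$ and both error probabilities at most $1/3$ takes $\Theta(s^{-(k-1)})$ records.*

Merely publishing every $\tilde z_j$ requires $\Omega(s^{-k})$ records. Sketching thus saves one power of $s$, and no server can save a second. This limits extensions to nonlinear CCA, where the dependence between views may first appear in higher moments.

### 4.2 An exactly optimal server

We now return to a fixed dataset and its empirical covariance $S$. Algorithm 1 obtains three estimates of each off-diagonal entry, $A_{ab}$, $A_{ba}$ and $(A_0)_{ab}$. In an eigenbasis of $S$ their leading errors are uncorrelated, and the final step weights them by their precisions.

> **Algorithm 1: Two-round server**
>
> **Input:** budgets $s_1+s_2=s$.
>
> 1. Query $X_i^\top W$ and $Y_i^\top W$ with $W=\sqrt{s_1}I$. Rescale to obtain $\tilde Z=Z+\Gamma/\sqrt{s_1}$, where $\Gamma$ is standard Gaussian.
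> 2. Set $\kappa=\sqrt{s_2}/(1+\max_j\|\tilde z_j\|)$. Query $X_iW$ and $Y_iW$ with $W=\kappa\tilde Z_i^\top$. Stack the views, sum over clients and divide by $n\kappa$ to obtain $A$, a noisy version of $Z\tilde Z^\top/n$.
> 3. Set $A_0=A+A^\top-\tilde Z\tilde Z^\top/n+I/s_1$. Let $R=A_0$ if $A_0\succ0$, and $R=I$ otherwise.
> 4. **Return** the solution $\hat S$ of
> $$R^{-1}\hat S+\hat SR^{-1}+s\hat S=R^{-1}A+A^\top R^{-1}+sA_0 .$$

Here $Q_{jj}=(s_1+\kappa^2\|\tilde z_j\|^2)I\preceq sI$, so the algorithm has budget $s$.

Let $f=(f_1,\dots,f_p)$ be a $C^2$ function of a symmetric matrix near $\Sigma$, with symmetric gradients $G_1,\dots,G_p$ at $\Sigma$. After multiplying by a cutoff, we may take $f$ to be globally $C^2$ with compact support. Define

$$\mathcal D_n(\eta)=\{Z:\ \|S-\Sigma\|\le\eta,\ \max_j\|z_j\|\le\log n\},\qquad \mathcal R_n(\eta)=\inf\sup_{Z\in\mathcal D_n(\eta)}\mathbb E\|\hat f-f(S)\|^2 .$$

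The infimum is over all $(s\Delta^2/2)$-zCDP linear protocols and all estimators $\hat f(\Pi)$. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$, put

$$V_s(\Sigma,f)=2\sum_{i=1}^p\sum_{a,b=1}^d\frac{(G_i)_{ab}^2}{s/\lambda_a+s/\lambda_b+s^2}. \tag{4}$$

**Theorem 2 (Exact risk).** *For every $s>0$, $\Sigma\succ0$ and $f$ as above,*

$$\lim_{\eta\to0}\liminf_{n\to\infty}n\mathcal R_n(\eta)=\lim_{\eta\to0}\limsup_{n\to\infty}n\mathcal R_n(\eta)=V_s(\Sigma,f).$$

*The limit is attained by $f(\hat S)$, where $\hat S$ comes from Algorithm 1 with $s_2=s/\sqrt n$.*

The algorithm uses neither $\Sigma$ nor $f$. A server that wants only one canonical correlation gains nothing, to first order, by directing its queries at it. The second round, however, is necessary.

**Theorem 3 (One round).** *Let $\Sigma=I$ and $s\le2$. If the queries must be chosen before any answer is seen, then for every $\eta>0$,*

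$$\liminf_{n\to\infty}n\mathcal R_n(\eta)\ge(4-s)(2+s)\,V_s(I,f)\ge8\,V_s(I,f).$$

### 4.3 Consequences for CCA

A simple positive canonical correlation and its sign-normalized directions are smooth functions of $S$, so Theorem 2 applies to them.

**Corollary 2 (Canonical correlation).** *Suppose the leading canonical correlation $\sigma$ at $\Sigma$ is positive and simple, with directions $\phi,\psi$. Its optimal risk is given by (4) with*

$$G=\frac12\begin{pmatrix}-\sigma\phi\phi^\top&\phi\psi^\top\\ \psi\phi^\top&-\sigma\psi\psi^\top\end{pmatrix}.$$

*If $\Sigma_{xx}=I$, $\Sigma_{yy}=I$ and $r_x=r_y=0$, then*

$$V_s=\frac{(1-\sigma^2)(2+s+s\sigma^2)}{s\big((2+s)^2-s^2\sigma^2\big)} .$$

Thus no series order or noise schedule brings FedCCA to the nearly $n^{-2}$ squared error of covariance perturbation. Theorem 1 gives a separation in the dimension as well.

**Corollary 3 (Canonical direction).** *Let $d_x=d_y$, let $d$ exceed an absolute constant, and suppose $s\le1$, $\sigma\le1/2$ and $s\sigma^2\ge e^{-d}$. Draw independent centered Gaussian records with $\Sigma_{xx}=\Sigma_{yy}=I$ and $\Sigma_{xy}=\sigma uu^\top$, where $u$ is an unknown unit vector. With budget $s$, finding a unit vector $\hat u$ such that $|\langle\hat u,u\rangle|\ge0.9$ with probability $2/3$, for every $u$, takes $\Theta(d/(s\sigma^2))$ records.*

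At this sample size all records have norm $O(\sqrt d)$ with high probability. Protecting them calls for $\Delta\asymp\sqrt d$, which gives $n=\Theta(d^2/(\rho\sigma^2))$. By comparison, covariance perturbation needs $O(d/\sigma^2+d^{3/2}/(\sigma\sqrt\rho))$ records.

## 5 A WORKED EXAMPLE

Take $\Sigma=I$ and let $f$ be one entry of the cross-covariance. Table 1 evaluates our formulas. The baseline publishes $\tilde Z$ using the full budget and returns $\tilde Z\tilde Z^\top/n-I/s$.

**Table 1:** Limiting value of $n$ times the mean squared error.

| Server | Formula | $s=1$ | $s=0.1$ | $s=0.01$ |
|---|---|---|---|---|
| Input perturbation | $2/s+1/s^2$ | 3 | 120 | 10200 |
| Any one-round server (lower bound) | $4/s-1$ | 3 | 39 | 399 |
| Algorithm 1, optimal over all rounds | $1/(2s+s^2)$ | 0.33 | 4.76 | 49.75 |

## 6 CONCLUSION

Noisy linear clients impose an accuracy limit that no iterative solver can overcome. For smooth covariance statistics, two rounds reach that limit exactly. For testing an arbitrary distribution against a Gaussian, they reach it within a factor $1+s\|\Sigma\|$. Doing better requires a different client, for example one that computes quadratic statistics.

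**Limitations.** Theorem 1 needs a Gaussian reference law and a budget that holds along every transcript. It leaves the exact exponent open when $s\|\Sigma\|$ is large. Theorem 2 is asymptotic in $n$ at fixed dimension and permits record norms to grow logarithmically, so its constant may differ on a fixed bounded domain. All lower bounds concern Gaussian noise and privacy of the whole transcript. We report no experiments.

# Supplementary Materials

## A PROOF OF LEMMA 1

Condition on $\mathbf z$. For each $h\in\mathbb R^{nd}$, integrating out $g_N,\dots,g_1$ in turn gives

$$\mathbb E\exp\big(\langle h,\xi\rangle-\tfrac12h^\top Qh\big)=1. \tag{5}$$

By (2), the integrand is the likelihood ratio $L$ of $\mathbf z+h$ to $\mathbf z$. Suppose $h$ is supported on one record and $\|h\|\le\Delta$. Budget $s$ gives $h^\top Qh\le2\rho$. Applying (5) to $qh$ then yields $\mathbb EL^q\le e^{q(q-1)\rho}$, which is $\rho$-zCDP.

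Conversely, $\rho$-zCDP bounds the KL divergence between the transcript laws at $\mathbf z$ and $\mathbf z+h$ by $\rho$. By the chain rule, this divergence equals $\frac12h^\top\mathbb E[Q\mid\mathbf z]h$. Let $h$ range over the vectors of norm $\Delta$ in block $j$. ∎

## B PROOFS FOR SECTION 4.1

### B.1 A logarithmic Sobolev inequality for transcripts

We use Gross's (1975) inequality. If $\gamma$ is a Gaussian density with covariance $vI$ and $p$ is a smooth positive density, then

$$\mathrm{KL}(p\|\gamma)\le\frac v2\,\mathbb E_p\|\nabla\log(p/\gamma)\|^2. \tag{6}$$

Put $\boldsymbol\Sigma=I_n\otimes\Sigma$. Expectations in B.1 and B.2 are taken with the records drawn from $P$.

**Lemma 2.** *For a protocol with finite budget, let $w=\mathbb E[\boldsymbol\Sigma^{-1}\mathbf z-\xi\mid\Pi]$. Then $\mathrm{KL}(\Pi^P\|\Pi^\Sigma)\le\frac12\mathbb E[w^\top\boldsymbol\Sigma w]$.*

*Proof.* By (2), the posterior at time $t$ under the Gaussian law has covariance $\boldsymbol\Lambda_t=(\boldsymbol\Sigma^{-1}+Q_t)^{-1}$ and mean $m_t=\boldsymbol\Lambda_tb_t$. Define

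$$w_t=\boldsymbol\Lambda_t^{-1}\big(\mathbb E[\mathbf z\mid\Pi_t]-m_t\big)=\mathbb E[\boldsymbol\Sigma^{-1}\mathbf z-\xi_t\mid\Pi_t].$$

The queries are bounded and the future noises are centered, so $\mathbb E[\xi-\xi_t\mid\Pi_t]=0$. Hence $w_t=\mathbb E[w\mid\Pi_t]$.

Fix $\Pi_{t-1}$. Let $p$ and $\gamma$ be the conditional densities of $o_t$ under the two data laws. The density $\gamma$ is Gaussian with variance $v=1+a_t^\top\boldsymbol\Lambda_{t-1}a_t$. Both densities are convolutions with $\mathcal N(0,1)$, and differentiation gives

$$(\log p)'(o_t)=\langle a_t,\mathbb E[\mathbf z\mid\Pi_t]\rangle-o_t,\qquad(\log\gamma)'(o_t)=\langle a_t,m_t\rangle-o_t .$$

Their difference is $a_t^\top\boldsymbol\Lambda_tw_t$. The Sherman–Morrison formula gives

$$\boldsymbol\Lambda_{t-1}-\boldsymbol\Lambda_t=v\,\boldsymbol\Lambda_ta_ta_t^\top\boldsymbol\Lambda_t .$$

This matrix is positive semidefinite and is determined by $\Pi_{t-1}$. Inequality (6), followed by conditional Jensen, now yields

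$$\mathbb E\,\mathrm{KL}(p\|\gamma)\le\tfrac12\mathbb E\big[w_t^\top(\boldsymbol\Lambda_{t-1}-\boldsymbol\Lambda_t)w_t\big]\le\tfrac12\mathbb E\big[w^\top(\boldsymbol\Lambda_{t-1}-\boldsymbol\Lambda_t)w\big].$$

Sum over $t$. The left side becomes the transcript divergence by the chain rule. The matrices on the right telescope to $\boldsymbol\Sigma-\boldsymbol\Lambda_N\preceq\boldsymbol\Sigma$. ∎

### B.2 Proof of Theorem 1(a)

For each $j$, append queries on record $j$ alone, given by the columns of $(sI-Q_{jj})^{1/2}$. This can only increase the divergence, so we may assume $Q_{jj}=sI$.

Write $\xi^j$, $b^j$ and $w^j$ for the blocks belonging to record $j$. By (5),

$$\mathbb E\big[e^{\langle h,\xi^j\rangle}\mid\mathbf z\big]=e^{s\|h\|^2/2}\qquad\text{for all }h\in\mathbb R^d.$$

Thus $\xi^j\sim\mathcal N(0,sI)$, independently of $\mathbf z$. Define

$$\tilde z_j=z_j+\xi^j/s=\frac1s\Big(b^j-\sum_{i\ne j}Q_{ji}z_i\Big).$$

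The first expression shows that $(z_j,\tilde z_j)$ has the law of $(z,\tilde z)$. The second shows that $\tilde z_j$ is a function of $\Pi$ and the other records $z_{-j}$. By (2), the conditional law of $z_j$ given $(\Pi,z_{-j})$ is proportional to $e^{-s\|z_j-\tilde z_j\|^2/2}P(dz_j)$. Therefore

$$\mathbb E[\Sigma^{-1}z_j-\xi^j\mid\Pi,z_{-j}]=\mathbb E[\Lambda^{-1}z_j-s\tilde z_j\mid\Pi,z_{-j}]=\Lambda^{-1}\beta(\tilde z_j).$$

It follows that $w^j=\mathbb E[\Lambda^{-1}\beta(\tilde z_j)\mid\Pi]$. Since

$$\Lambda^{-1}\Sigma\Lambda^{-1}=(I+s\Sigma)\Lambda^{-1}\preceq(1+s\|\Sigma\|)\Lambda^{-1},$$

Jensen's inequality gives $\frac12\mathbb E[(w^j)^\top\Sigma w^j]\le(1+s\|\Sigma\|)F_s(P)$. Sum over $j$ and apply Lemma 2. ∎

### B.3 Proof of Theorem 1(b)

For $h:\mathbb R^d\to\mathbb R^d$, let

$$J_s(h)=\mathbb E_P\big[\langle h(\tilde z),z-s\Lambda\tilde z\rangle-\tfrac12h(\tilde z)^\top\Lambda h(\tilde z)\big].$$

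Its maximum over $L^2$ is $F_s(P)$, attained at $h=\Lambda^{-1}\beta$. By density, some bounded continuous $h$ has $J_s(h)>F'$. By dominated convergence, $J_{s_1}(h)>F'$ for some $s_1<s$. Let $\Lambda'=(\Sigma^{-1}+s_1I)^{-1}$.

Run step 1 of Algorithm 1 and put $h_j=h(\tilde z_j)$. In the second round, use the multiplier with rows $\kappa h_j^\top$, where $\kappa=\sqrt{s-s_1}/\sup\|h\|$. The total budget is at most $s$. From the trace of the summed answers, the server computes

$$U=\sum_j\langle h_j,z_j-s_1\Lambda'\tilde z_j\rangle+\mathcal N(0,Md/\kappa^2). \tag{7}$$

Under the Gaussian law and given $\tilde Z$, the statistic $U$ is centered Gaussian with variance $v=\sum_jh_j^\top\Lambda'h_j+Md/\kappa^2$. Hence $\mathbb Ee^{U-v/2}=1$, and the event $\{U-v/2>nF'\}$ has probability at most $e^{-nF'}$. Under $P$, the law of large numbers gives $(U-v/2)/n\to J_{s_1}(h)>F'$ in probability. ∎

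### B.4 Proof of Corollary 1

Let $t=\sqrt s$, $y=t\tilde z=tz+g$ and $\gamma=\mathcal N(0,I)$. The Hermite tensors have generating function

$$e_t(x)=e^{t\langle y,x\rangle-t^2\|x\|^2/2}=\sum_{l\ge0}\frac{t^l}{l!}\langle x^{\otimes l},\mathrm{He}_l(y)\rangle .$$

The Gaussian posterior mean is $ty/(1+t^2)$. Therefore, with expectations over $x$ at fixed $y$,

$$\beta=\frac{(\mathbb E_P-\mathbb E_\gamma)\big[(x-ty/(1+t^2))\,e_t(x)\big]}{\mathbb E_P\,e_t(x)} .$$

By moment matching, the Taylor coefficients of the numerator in $t$ vanish below order $k-1$. The coefficient of order $k-1$ is the vector

$$q(y)=D_k[\mathrm{He}_{k-1}(y)]/(k-1)!.$$

For $t\le1/4$, the Taylor remainder is $O(t^ke^{\|y\|^2/16})$, by compact support for $P$ and the Gaussian moment generating function for $\gamma$. The denominator is $e^{O(t(1+\|y\|))}$. Hence

$$\|t^{1-k}\beta-q(y)\|=O\big(t\,e^{\|y\|^2/8}\big).$$

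Since $\|y-g\|=O(t)$ under $P$, we get $t^{1-k}\beta\to q(g)$ in $L^2$. Hermite orthogonality gives $\mathbb E\|q(g)\|^2=\|D_k\|_F^2/(k-1)!$, which proves the expansion of $F_s(P)$. The sample size lower bound follows from (3) and Pinsker's inequality.

For the upper bound, fix a bounded continuous $h_0$ with $\mathbb E\langle h_0(g),q(g)\rangle>0$. Use (7) with $s_1=s/2$ and $h(\tilde z)=h_0(\sqrt{s_1}\tilde z)$. The mean of $U$ is zero under $\gamma$ and $\Omega(ns^{(k-1)/2})$ under $P$. Its variance is $O(n+1/s)$ under both laws. By Chebyshev's inequality, a large constant times $s^{-(k-1)}$ records suffice.

Finally, (6) bounds the divergence of one published $\tilde z$ by $\frac12(1+1/s)s^2\,\mathbb E\|\beta\|^2=sF_s(P)$. This proves the $\Omega(s^{-k})$ bound stated after the corollary. ∎

## C PROOFS FOR SECTION 4.2

### C.1 The variance that no server can remove

**Lemma 3.** *If $K\succ0$ and $U$ is real and diagonal, then*

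$$\operatorname{tr}\big((UK^{-1})^2\big)\ge\sum_iU_{ii}^2/K_{ii}^2 .$$

*Proof.* The eigenvalues of $UK^{-1}$ are real, and are the min–max values of $x^\top Ux/x^\top Kx$. Let $U_+$ and $K_+$ be the principal submatrices on the $l$ indices with $U_{ii}>0$, and put $B=U_+^{-1/2}K_+U_+^{-1/2}$.

Restrict the quotient to these coordinates. By the Courant–Fischer theorem, the $l$ largest eigenvalues of $UK^{-1}$ dominate, in order, the eigenvalues of $B^{-1}\succ0$. The squares of the positive eigenvalues of $UK^{-1}$ therefore sum to at least

$$\operatorname{tr}B^{-2}\ge\sum_i(B_{ii})^{-2}=\sum_{i:\,U_{ii}>0}U_{ii}^2/K_{ii}^2 .$$

Here $(B^{-2})_{ii}\ge(B_{ii})^{-2}$ by the spectral theorem and Jensen's inequality. The same argument for $-U$ handles the negative eigenvalues. Add the two bounds. ∎

**Lemma 4.** *Let the records be independent $\mathcal N(0,\Sigma)$, and suppose $\mathbb EQ_{jj}\preceq sI$ for all $j$. For every symmetric $H$,*

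$$\mathbb E\operatorname{Var}\Big(\sum_jz_j^\top Hz_j\,\Big|\,\Pi\Big)\ge2n\operatorname{tr}\big((H\Lambda)^2\big).$$

*Proof.* The posterior is $\mathcal N(m,\boldsymbol\Lambda)$, where $\boldsymbol\Lambda=(\boldsymbol\Sigma^{-1}+Q)^{-1}$. With $\mathbf H=I_n\otimes H$, the conditional variance is

$$2\operatorname{tr}\big((\mathbf H\boldsymbol\Lambda)^2\big)+4m^\top\mathbf H\boldsymbol\Lambda\mathbf Hm\ \ge\ 2\operatorname{tr}\big((\mathbf H\boldsymbol\Lambda)^2\big).$$

Choose $L$ such that $LL^\top=\Lambda$ and $L^\top HL$ is diagonal. Set

$$U=I_n\otimes L^\top HL,\qquad K=(I_n\otimes L)^\top\boldsymbol\Lambda^{-1}(I_n\otimes L).$$

Then $\operatorname{tr}((\mathbf H\boldsymbol\Lambda)^2)=\operatorname{tr}((UK^{-1})^2)$. Each diagonal block of $\mathbb EK$ is at most $L^\top\Lambda^{-1}L=I$. Jensen's inequality thus gives $\mathbb E[(K_{ii})^{-2}]\ge1$ for every scalar diagonal entry. By Lemma 3, the expected trace is at least $\operatorname{tr}U^2=n\operatorname{tr}((H\Lambda)^2)$. ∎

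### C.2 Lower bound in Theorem 2

Fix symmetric matrices $B_1,\dots,B_p$ and define $\Sigma_\theta^{-1}=\Sigma^{-1}-2\sum_i\theta_iB_i$. Draw $\theta$ from a smooth density $\pi$ with finite Fisher information. Take its compact support so close to zero that $\Sigma_\theta\succ0$ and $\|\Sigma_\theta-\Sigma\|\le\eta/2$ there. Given $\theta$, draw the records independently from $\mathcal N(0,\Sigma_\theta)$, with joint density $p_\theta$. Put

$$W_i=\partial_{\theta_i}\log\big(\pi(\theta)p_\theta(Z)\big)=\sum_jz_j^\top B_iz_j-n\operatorname{tr}(B_i\Sigma_\theta)+\partial_i\log\pi(\theta).$$

The derivative of $\pi p_\theta$ integrates to zero in $\theta$, and $\Pi$ is independent of $\theta$ given $Z$. Thus $\mathbb E[W_i\mid Z,\Pi]=0$. Also,

$$\mathbb EW_i^2=2n\,\mathbb E\operatorname{tr}\big((B_i\Sigma_\theta)^2\big)+O(1).$$

Take any admissible protocol and estimator. Projecting $\hat f$ onto a ball containing the range of $f$ does not increase its error, so assume it lies in that ball. The scaled error $e_i=n(f_i(S)-\hat f_i)$ is a function of $(Z,\Pi)$. Consequently,

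$$\mathbb Ee_i^2=\mathbb E(e_i+W_i)^2-\mathbb EW_i^2. \tag{8}$$

Let $G_i(\theta)=\nabla f_i(\Sigma_\theta)$. Taylor expansion at $\Sigma_\theta$ gives

$$e_i+W_i=\sum_jz_j^\top\big(G_i(\theta)+B_i\big)z_j+c_i(\theta,\Pi)+O\big(n\|S-\Sigma_\theta\|_F^2\big)$$

for some function $c_i$. The remainder is $O(1)$ in $L^2$. By Lemma 1, we may apply Lemma 4 conditionally on $\theta$. Writing $\Lambda_\theta=(\Sigma_\theta^{-1}+sI)^{-1}$, we obtain from (8)

$$\frac{\mathbb Ee_i^2}{n}\ge2\,\mathbb E\Big[\operatorname{tr}\big(((G_i(\theta)+B_i)\Lambda_\theta)^2\big)-\operatorname{tr}\big((B_i\Sigma_\theta)^2\big)\Big]-O(n^{-1/2}), \tag{9}$$

uniformly over protocols.

Work in an eigenbasis of $\Sigma$, let $\ell_a=(\lambda_a^{-1}+s)^{-1}$, and choose

$$(B_i)_{ab}=(G_i)_{ab}\,\frac{\ell_a\ell_b}{\lambda_a\lambda_b-\ell_a\ell_b}.$$

At $\theta=0$, the bracket in (9) equals

$$\sum_{a,b}\frac{(G_i)_{ab}^2}{(\ell_a\ell_b)^{-1}-(\lambda_a\lambda_b)^{-1}}=\sum_{a,b}\frac{(G_i)_{ab}^2}{s/\lambda_a+s/\lambda_b+s^2}.$$

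Gaussian tail bounds give $\Pr(Z\notin\mathcal D_n(\eta))=o(1/n)$. Since the loss is bounded,

$$\frac1n\sum_i\mathbb Ee_i^2\le n\sup_{Z\in\mathcal D_n(\eta)}\mathbb E\|\hat f-f(S)\|^2+o(1).$$

Sum (9) over $i$, let $n\to\infty$, and then shrink the support of $\pi$ to zero. This proves $\liminf_nn\mathcal R_n(\eta)\ge V_s(\Sigma,f)$ for every $\eta>0$. ∎

### C.3 Upper bound in Theorem 2

All estimates below are uniform over $Z\in\mathcal D_n(\eta)$, for small $\eta$. Define

$$E_1=\frac{Z\Gamma^\top}{n\sqrt{s_1}},\qquad E_2=\frac{I-\Gamma\Gamma^\top/n}{s_1}.$$

Given $\tilde Z$, the second-round noise in $A$ has entrywise variance $M/(n\kappa)^2$. With $s_2=s/\sqrt n$, its $L^4$ norm is $O(n^{-3/4}\log n)$. Up to terms of that size,

$$A=S+E_1,\qquad A_0=S+E_2 .$$

Both $E_1$ and $E_2$ are centered and are $O(n^{-1/2})$ in $L^4$. They are uncorrelated, because one is odd and the other even in $\Gamma$. Their covariances are

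$$n\,\mathbb E(E_1)_{ab}(E_1)_{ce}=\frac{S_{ac}\delta_{be}}{s_1},\qquad n\,\mathbb E(E_2)_{ab}(E_2)_{ce}=\frac{\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc}}{s_1^2}. \tag{10}$$

Write step 4 as $\hat S=\mathcal L_R(A,A_0)$. This map is linear and $\mathcal L_R(S,S)=S$. In an eigenbasis of $R$, each output entry is a convex combination of three input entries. Hence $\mathcal L_R$ is bounded uniformly over $R\succ0$. It is also continuous in $R$, and $\|R-\Sigma\|\le2\eta$ with probability tending to one. By Cauchy–Schwarz,

$$\sqrt n\,\big(\hat S-S-\mathcal L_\Sigma(E_1,E_2)\big)\to0\quad\text{in }L^2$$

as $n\to\infty$ and then $\eta\to0$.

In an eigenbasis of $\Sigma$, put $\omega_{ab}=s/\lambda_a+s/\lambda_b+s^2$. Then

$$\mathcal L_\Sigma(E_1,E_2)_{ab}=\frac{(s/\lambda_a)(E_1)_{ab}+(s/\lambda_b)(E_1)_{ba}+s^2(E_2)_{ab}}{\omega_{ab}} .$$

Evaluate (10) in the limit $S=\Sigma$, $s_1=s$. The entries with $a\le b$ are uncorrelated. Their variances are $1/(n\omega_{ab})$ for $a<b$ and $2/(n\omega_{aa})$ for $a=b$. Therefore

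$$n\,\mathbb E\big(\operatorname{tr}(G_i(\hat S-S))\big)^2\to2\sum_{a,b}(G_i)_{ab}^2/\omega_{ab}.$$

Finally, expand $f(\hat S)$ at $S$. The quadratic remainder is $O(1/n)$ in $L^2$, and $\nabla f_i(S)=G_i+O(\eta)$. This gives (4). ∎

### C.4 Proof of Theorem 3

For a nonadaptive protocol, $Q$ depends only on the seed. Let the records have law $\mathcal N(0,\Sigma)$, with $\Sigma$ arbitrary for now, and put

$$\bar Q=\boldsymbol\Sigma^{1/2}Q\boldsymbol\Sigma^{1/2},\qquad D=\bar Q(I+\bar Q)^{-1},\qquad U=I_n\otimes\Sigma^{1/2}H\Sigma^{1/2}.$$

Given the seed, the posterior mean of $\boldsymbol\Sigma^{-1/2}\mathbf z$ has law $\mathcal N(0,D)$, and the posterior covariance is fixed. The variance of $\mathbb E[\sum_jz_j^\top Hz_j\mid\Pi]$ given the seed is therefore

$$2\operatorname{tr}\big((UD)^2\big)\le2\operatorname{tr}(U^2D^2)\le\tfrac12\operatorname{tr}(U^2\bar Q),$$

where we used $x^2/(1+x)^2\le x/4$. The matrix $U^2$ is positive semidefinite and block diagonal. By Lemma 1, the last expression has mean at most $\frac12ns\|\Sigma\|\operatorname{tr}((H\Sigma)^2)$. Subtracting from the total variance gives

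$$\mathbb E\operatorname{Var}\Big(\sum_jz_j^\top Hz_j\,\Big|\,\Pi\Big)\ge\Big(1-\frac{s\|\Sigma\|}4\Big)\,2n\operatorname{tr}\big((H\Sigma)^2\big).$$

Repeat C.2 at $\Sigma=I$, with this inequality in place of Lemma 4 and with $B_i=(4/s-1)G_i$. The resulting lower bound is $2(4/s-1)\sum_i\|G_i\|_F^2$. Since $V_s(I,f)=2\sum_i\|G_i\|_F^2/(2s+s^2)$, the theorem follows. ∎

## D PROOFS FOR SECTION 4.3

**Corollary 2.** Differentiating the Lagrangian of (1) gives

$$d\sigma=\phi^\top dS_{xy}\psi-\frac\sigma2\big(\phi^\top dS_{xx}\phi+\psi^\top dS_{yy}\psi\big),$$

which identifies $G$. In the whitened case, $(\phi,\pm\psi)/\sqrt2$ are eigenvectors of $\Sigma$ with eigenvalues $1\pm\sigma$. They are also eigenvectors of $G$, with eigenvalues $(1-\sigma)/2$ and $-(1+\sigma)/2$, and $G$ vanishes on their orthogonal complement. Substitution into (4) gives

$$V_s=\frac{1-\sigma^2}{2s}\left[\frac{1-\sigma}{2+s(1+\sigma)}+\frac{1+\sigma}{2+s(1-\sigma)}\right],$$

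which simplifies to the stated formula. ∎

**Corollary 3.** Apply Theorem 1 with reference covariance $I$. For a centered Gaussian $P$ with covariance eigenvalues $\mu_a$, the coordinates of $\beta$ in its eigenbasis are

$$\beta_a=\frac{s(\mu_a-1)}{(1+s\mu_a)(1+s)}\,\tilde z_a,\qquad\text{so}\qquad(1+s)F_s(P)=\sum_a\frac{s(\mu_a-1)^2}{2(1+s\mu_a)} .$$

Here the only eigenvalues different from one are $1\pm\sigma$. Thus every $u$ gives transcript divergence at most $ns\sigma^2$ from the same reference law.

Choose $u$ uniformly among $e^{\Omega(d)}$ unit vectors whose pairwise inner products are at most $1/2$ in absolute value. The mutual information between $u$ and $\Pi$ is at most $ns\sigma^2$. An estimate with overlap at least $0.9$ identifies $u$, because $2\arccos(0.9)<\pi/3$. Fano's inequality gives $n=\Omega(d/(s\sigma^2))$.

For the upper bound, run steps 1 and 2 of Algorithm 1 with $s_1=s_2=s/2$ and $n=\lceil Kd/(s\sigma^2)\rceil$. Let $\Sigma_u$ be the population covariance. Standard Gaussian norm bounds (Vershynin, 2018, Chapters 3 and 4) give, with probability at least $2/3$,

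$$\|S-\Sigma_u\|=O\big(\sqrt{d/n}\big),\qquad\|Z\Gamma^\top\|=O\big(\sqrt{nd}\big),\qquad\max_j\|\tilde z_j\|=O\big(\sqrt{(d+\log n)/s}\big),$$

together with norm $O(\sqrt{Md})$ for the summed second-round noise. Hence

$$\|A-\Sigma_u\|=O\left(\sqrt{\frac d{ns}}+\frac{\sqrt{Md(d+\log n)}}{ns}\right).$$

Since $\log n=O(d+\log K)$, this is at most $\sigma/20$ for a large constant $K$.

Let $\hat u,\hat v$ be leading singular vectors of the block $A_{xy}$. Then

$$\sigma-\sigma/20\le\hat u^\top A_{xy}\hat v\le\sigma|\langle\hat u,u\rangle|+\sigma/20,$$

so $|\langle\hat u,u\rangle|\ge0.9$. ∎
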